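# Demand Privacy Against Two Colluding Users Can Cost Memory Linear in the Library Size in Multi-Access Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known lifting constructions make a coded caching scheme demand private by adding keys whose size does not grow with the number of files $N$. We show that no such lifting exists for general multi-access networks once two users may collude. We construct a fixed non-cyclic network, in which every user has a cache of its own, and constants $\mu,R_0,\delta>0$ with the following property. The memory-rate pair $(\mu N,R_0)$ is achievable without privacy. For all large $N$, hiding the demands from two colluding users who know the library requires rate at least $(1+\delta)R_0$, even with memory $(1+\delta)\mu N$. The converse allows arbitrary randomized and nonlinear coding across files. We also show that such a gap requires nonlinear placement. If $N$ is at least the number of users and no $T$ users cover the caches of another user, every scheme with linear placement lifts to a scheme private against $T$ colluding users, with the same rate and bounded extra memory. The constant $\delta$ is very small, and the case of nonlinear placement without collusion remains open.

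**Index Terms**—Coded caching, multi-access network, demand privacy, coded placement, non-Shannon inequalities.

## I. Introduction

Caches filled while a network is idle can relieve it when it is busy. Maddah-Ali and Niesen [1] showed that the relief is much larger if the cache contents let one coded transmission serve many users. In their setting, a server with $N$ files broadcasts to $K$ users, each with a cache of $M$ files, and the aim is to minimize the broadcast rate $R$. In a multi-access network [2], the caches are separate nodes and each user reads several of them. The most studied instance is the cyclic network, where each user reads $L$ consecutive caches out of $K$.

Decoding a coded transmission normally requires knowing what the other users asked for. Demand-private schemes for dedicated caches appear in [3]–[5]. In particular, Yan and Tuninetti [5] retain the rates of [1], against any set of colluding users, by adding at most one file of keys to each cache. Liang *et al.* [6] and Namboodiri and Rajan [7] carried these keys over to the cyclic network. The lifting construction of [7] spreads each key over a *private set* of caches. It applies to uncoded, file-symmetric placements with no overlap among the caches of a user. It preserves the rate and adds at most $\lceil\frac{K-1}{K-L}\rceil$ files per cache. That paper sets collusion aside and leaves coded placement as an open problem.

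Keys have since been used with other topologies [8] and with MDS-coded placement [9]. Privacy is known to worsen the trade-off strictly in some cases [4], [10], but the memory penalty determined in [10] is only a fraction of one file. To our knowledge, no penalty growing with $N$ was known in any network where private keys can be distributed at all.

These results suggest that privacy is asymptotically free, in the sense that any rate can be made private with $o(N)$ extra memory. We show that this holds for linear placement and fails in general. As in [5] and [7], privacy must hold even if the adversary knows the library. Our contributions are as follows.

- In one fixed non-cyclic network, privacy against two colluding users costs $\Omega(N)$ extra files per cache at a given rate. It also increases the optimal rate by a factor bounded away from one at a given memory. The lower bound covers all schemes (Section III-B, Theorem 2).
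- For $N\ge K$, every scheme with linear placement can be lifted at the same rate with fewer than $K^2$ extra files per cache. This holds in every network where no admissible coalition covers the caches of another user. The placement may mix different files, and the delivery may be nonlinear (Section III-A, Theorem 1).

Forcing a prescribed entropy function by the design of a network is an idea from network coding; see Chan and Grant [11]. Our converse ends with the non-Shannon inequality of Makarychev *et al.* [12]. The new step is that demand privacy supplies the auxiliary random variable that this inequality needs.

### A. Notations

We write $[n]=\{1,\dots,n\}$. A set used as a subscript denotes the corresponding tuple of variables. The symbols $\oplus,\wedge,\vee$ denote XOR, AND and OR. Logarithms are to base 2.

## II. System Model

A server stores $N$ independent files $\mathbf W=(W_1,\dots,W_N)$, each uniform on $F$ bits. There are $K$ users and $\Lambda$ caches. User $U_k$ reads the caches in $\mathcal L_k\subseteq[\Lambda]$. For a set of users $\mathcal T$, put $\mathcal L_{\mathcal T}=\bigcup_{k\in\mathcal T}\mathcal L_k$. The server has a private, finitely valued random variable $\Theta$. The demands $\mathcal D_1,\dots,\mathcal D_K$ are uniform on $[N]$. The demands, $\mathbf W$ and $\Theta$ are mutually independent.

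In the *placement phase*, cache $j$ receives a function $Z_j$ of $(\mathbf W,\Theta)$ of at most $MF$ bits. In the *delivery phase*, for the demand vector $\mathbf d$, the server broadcasts a function $X_{\mathbf d}$ of $(\mathbf W,\Theta)$ of at most $RF$ bits. With $X=X_{\mathcal D}$, we require

$$\text{[Decodability]}\qquad H(W_{\mathcal D_k}\mid Z_{\mathcal L_k},\mathcal D_k,X)=0,\quad k\in[K].\tag{1}$$

For $1\le T<K$, the scheme is *$T$-private* if every set $\mathcal T$ with $1\le|\mathcal T|\le T$ satisfies

$$\text{[Demand privacy]}\qquad I(\mathcal D_{[K]\setminus\mathcal T};Z_{\mathcal L_{\mathcal T}},\mathcal D_{\mathcal T},X\mid\mathbf W)=0.\tag{2}$$

Equivalently, the law of $(\mathbf W,Z_{\mathcal L_{\mathcal T}},X_{\mathbf d})$ depends on $\mathbf d$ only through $\mathbf d_{\mathcal T}$. The case $T=1$ is the condition of [7], and $T=K-1$ is that of [5].

**Definition 1.** A pair $(M,R)$ is *achievable* if, for every $\epsilon>0$, some scheme has memory at most $M+\epsilon$ and rate at most $R+\epsilon$. The infimum of achievable rates is denoted by $R^*(N,M)$. The infimum over $T$-private schemes is denoted by $R_T^*(N,M)$.

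**Definition 2.** A scheme has *linear placement* if its files are vectors in $\mathbb F_q^b$ and each cache stores a fixed linear function $\phi_j(\mathbf W)$ of the whole library. Memory and rate are then measured relative to $b\log q$ bits. The delivery is unrestricted.

## III. Main Results

We first show that linear placements can be lifted. We then construct a network in which no lifting is possible.

### A. Lifting of linear placements

**Definition 3 (Key load).** The key load of a network is

$$\tau_T=\max_{\mathcal U,\mathcal T}\frac{|\mathcal U|}{|\mathcal L_{\mathcal U}\setminus\mathcal L_{\mathcal T}|},$$

where $\mathcal U,\mathcal T$ range over disjoint nonempty sets of users with $|\mathcal T|\le T$.

The key load is finite exactly when no $T$ users cover the caches of another user, and then $\tau_T\le K-1$. If every user has a cache that nobody else reads, then $\tau_T\le1$. Hall-type conditions of this kind also govern distributed multi-user secret sharing [13].

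**Theorem 1.** *Let $\tau_T<\infty$ and $N\ge K$. If a scheme with linear placement has memory $M$ and rate $R$, then*

$$\left(\frac{NM}{N-K+1}+\tau_T,\;R\right)$$

*is achievable with $T$-privacy. In every such network, the statement becomes false if $\tau_T$ is replaced by a smaller constant.*

For $M\le N$, the extra memory is at most $K(K-1)+\tau_T<K^2$.

*Proof.* Write $\tau_T=a/c$ with positive integers $a,c$. We first choose $c\times a$ matrices $\mathbf G_{k,j}$, equal to zero unless $j\in\mathcal L_k$. We need the block matrix

$$(\mathbf G_{k,j})_{k\notin\mathcal T,\ j\notin\mathcal L_{\mathcal T}}\tag{3}$$

to have full row rank for every admissible $\mathcal T$.

Treat the unconstrained entries as indeterminates. A set of rows belonging to the users in $\mathcal U$ has size at most $c|\mathcal U|$. These rows have indeterminates in $a|\mathcal L_{\mathcal U}\setminus\mathcal L_{\mathcal T}|\ge c|\mathcal U|$ columns. By Hall's theorem, some minor of (3) using all rows is a nonzero polynomial. All these minors can be made nonzero simultaneously over a large enough extension $\mathbb F$ of $\mathbb F_q$. Running the given scheme on each coordinate of $\mathbb F$ over $\mathbb F_q$, we may assume that its files lie in $\mathbb F^b$ and that the $\phi_j$ are $\mathbb F$-linear.

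Next we remove the coding across files. A *layer* is a family $\mathbf x=(\mathbf x_{\mathcal Q})$ indexed by the $(K-1)$-subsets of $[N]$, where $\mathbf x_{\mathcal Q}\in(\mathbb F^b)^N$ vanishes in the positions of $\mathcal Q$. Layers form a vector space of dimension

$$\binom N{K-1}(N-K+1)b=K\binom NKb.$$

The linear function $\Phi_j(\mathbf x)=(\phi_j(\mathbf x_{\mathcal Q}))_{\mathcal Q}$ has size at most $M/(N-K+1)$ layers.

Suppose that $\mathbf x^1,\dots,\mathbf x^K$ are layers and that $U_k$ knows $\Phi_j(\mathbf x^i)$ for all $i$ and all $j\in\mathcal L_k$. We claim that a broadcast of $R$ layers delivers $\mathbf x^k$ to $U_k$ for every $k$.

Take each $K$-subset $\mathcal E\subseteq[N]$ and each of the $K$ cyclic shifts $(e_1,\dots,e_K)$ of its increasing enumeration. Run the given delivery with this demand vector on the library

$$\sum_{i=1}^K\mathbf x^i_{\mathcal E\setminus\{e_i\}}.$$

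By linearity, every user can compute its cache contents for this library. Only the $k$th summand can be nonzero in position $e_k$, so $U_k$ obtains that entry of $\mathbf x^k_{\mathcal E\setminus\{e_k\}}$. The $K\binom NK$ runs supply all unconstrained entries of $\mathbf x^k$, and their total size is $R$ layers. This proves the claim.

We now add privacy keys in the manner of [5].

*Placement Phase:* Each file consists of $c$ layers. Let $\mathbf w$ be the column of all $Nc$ layers.

- Round 1: Cache $j$ stores $\Phi_j$ of every layer. This takes at most $NM/(N-K+1)$ files.
- Round 2: The server draws independent uniform matrices $\mathbf P_j\in\mathbb F^{a\times Nc}$. Cache $j$ stores $\mathbf P_j$ and $\mathbf P_j\mathbf w$. The latter takes $\tau_T$ files.

*Delivery Phase:* Let $\mathbf J_n$ be the selection matrix with $\mathbf J_n\mathbf w=W_n$. The server announces

$$\mathbf Q_k=\mathbf J_{d_k}+\sum_{j\in\mathcal L_k}\mathbf G_{k,j}\mathbf P_j,\qquad k\in[K].$$

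From Round 1, each user can compute its functions $\Phi_j$ of every layer of every $\mathbf Q_i\mathbf w$. Applying the claim $c$ times delivers $\mathbf Q_k\mathbf w$ to $U_k$ at rate $R$.

*Decodability:* User $U_k$ subtracts $\sum_j\mathbf G_{k,j}\mathbf P_j\mathbf w$ and obtains $W_{d_k}$.

*Privacy:* The view of a coalition $\mathcal T$ is determined by $\mathbf W$, $\mathbf d_{\mathcal T}$, $(\mathbf P_j)_{j\in\mathcal L_{\mathcal T}}$ and $(\mathbf Q_k)_{k\notin\mathcal T}$. Since (3) has full row rank, the last of these is uniform given the others, whatever the remaining demands are.

The argument holds for every value of the library. We may therefore reuse the same matrices on many parallel instances and embed binary files in them. The cost of the matrices and of the embedding then tends to zero.

For the last assertion, consider any $T$-private scheme with memory $M$ and rate $R$. Let $\mathcal U,\mathcal T$ attain $\tau_T$, and fix a demand vector $\mathbf d^0$. Given a set $\mathcal F$ of at most $|\mathcal U|$ files, choose $\mathbf d$ that agrees with $\mathbf d^0$ on $\mathcal T$ and in which $\mathcal U$ requests all of $\mathcal F$. By (2) and (1),

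$$H(W_{\mathcal F}\mid Z_{\mathcal L_{\mathcal T}},X_{\mathbf d^0})
=H(W_{\mathcal F}\mid Z_{\mathcal L_{\mathcal T}},X_{\mathbf d})
\le\frac{|\mathcal U|MF}{\tau_T}.$$

Summing over a partition of the library gives

$$N\le R+\Lambda M+(N+K)M/\tau_T.$$

The empty placement is linear and achieves $(0,K)$. If $(\Delta,K)$ is achievable with $T$-privacy for all large $N$, this inequality forces $\Delta\ge\tau_T$. ∎

**Remark 1.** In the cyclic network, $\tau_1=\frac{K-1}{K-L}$. To see this, fix one user. If $\mathcal U$ reaches all $K-L$ caches that this user misses, the ratio is at most $\frac{K-1}{K-L}$, with equality when $\mathcal U$ contains all other users. If $\mathcal U$ avoids $u\ge1$ of these caches, it excludes at least $u+L-1$ other users, and the ratio is at most one. Thus the private-set size in [7] is $\lceil\tau_1\rceil$, and Theorem 1 extends lifting in the model of [7] to every linear coded placement with $N\ge K$. For the uncoded schemes covered there, the overhead of [7] can be smaller than ours.

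### B. A network in which lifting fails

**Theorem 2.** *There is a multi-access network, in which every user has a cache that nobody else reads, and there are constants $\mu,R_0,\delta>0$, such that for all sufficiently large $N$,*

$$R^*(N,\mu N)\le R_0,\qquad R_2^*\big(N,(1+\delta)\mu N\big)\ge(1+\delta)R_0.$$

The key load of this network is at most one for every $T$. The gap is therefore not caused by any difficulty in distributing keys. The construction rests on the following distribution.

**Example 1.** Let $\mathsf w=(\mathsf y,\mathsf a,\mathsf b,\mathsf c,\mathsf e)$ consist of six independent uniform bits, two of which form $\mathsf y$. Define

$$\mathsf s=\mathsf y\oplus\big(\mathsf a\oplus(\mathsf c\wedge\mathsf e),\ \mathsf b\oplus(\mathsf c\vee\mathsf e)\big).$$

Put $\mathcal B=\{\mathsf a,\mathsf b,\mathsf c,\mathsf e\}$ and $\mathcal V=\mathcal B\cup\{\mathsf y,\mathsf s\}$. We write $h$ for entropies of these variables, in bits.

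Both $(\mathsf s,\mathsf a,\mathsf b,\mathsf c,\mathsf e)$ and $(\mathsf y,\mathsf s,\mathsf c,\mathsf e)$ are bijective functions of $\mathsf w$, so each is uniform on six bits. Given $(\mathsf y,\mathsf s)$, the bits $\mathsf a$ and $\mathsf b$ are the AND and the OR of two independent bits, up to known constants. This is a classical distribution violating Ingleton's inequality; see [14]. Revealing either input makes the AND or the OR constant. Hence

$$I(\mathsf a;\mathsf b\mid\mathsf c,\mathsf y,\mathsf s)
=I(\mathsf a;\mathsf b\mid\mathsf e,\mathsf y,\mathsf s)
=I(\mathsf c;\mathsf e\mid\mathsf y,\mathsf s)=0.\tag{4}$$

For $\mathcal J\subseteq\mathcal B$, let $r(\mathcal J)=h(\mathsf w\mid\mathsf y,\mathsf s,\mathcal J)$. Then

$$r(\emptyset)=2,\qquad r(\mathsf a)=r(\mathsf b)=\alpha:=\tfrac34\log3,\qquad r(\mathsf a,\mathsf b)=\tfrac12.$$

Despite (4), the bits $\mathsf a$ and $\mathsf b$ are conditionally dependent:

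$$\iota:=I(\mathsf a;\mathsf b\mid\mathsf y,\mathsf s)=\tfrac52-2\alpha=\tfrac12\log\tfrac{32}{27}>0.\tag{5}$$

*The network.* Fix a large integer $m$, to be chosen at the end. For each of the 64 sets $\mathcal J\subseteq\mathcal V$, put

$$\rho(\mathcal J)=\big\lceil m^3h(\mathsf y\mid\mathcal J)+m^2h(\mathsf w\mid\mathcal J)\big\rceil+m,
\qquad p(\mathcal J)=10m^3-\rho(\mathcal J).$$

Note that $\rho(\mathcal J)\le9m^3$. Set

$$f=6+\sum_{\mathcal J}p(\mathcal J),\qquad K=m^3+m^2+4m+64,\qquad \sigma=4Km^2,$$

$$\mu=\frac1{f\sigma},\qquad R_0=\frac{10m^3+385}{f},\qquad\delta=\frac1{8(f+2)m^2}.$$

A *unit* is $F/f$ bits. A *bundle of weight $u$* is a set of $u\sigma$ caches that are always read together. At memory $\mu N$ it holds $uN$ units. The caches of the network are:

- six *core bundles* $\mathsf y,\mathsf a,\mathsf b,\mathsf c,\mathsf e,\mathsf s$, of weights $2,1,1,1,1,2$;
- a *padding bundle* of weight $p(\mathcal J)$ for each $\mathcal J\subseteq\mathcal V$;
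- one *personal cache* for each user, read by that user alone.

For $\mathsf j\in\mathcal B$, let $\mathcal J_{\mathsf j}=\{\mathsf y\}\cup(\mathcal B\setminus\{\mathsf j\})$. The users are as follows.

| Users | Number | Core bundles read | Padding bundles read |
|---|---|---|---|
| Group $\mathsf y$ | $m^3$ | $\mathcal B$ | all |
| Group $\mathsf w$ | $m^2$ | none | all |
| Group $\mathsf j$, for each $\mathsf j\in\mathcal B$ | $m$ | $\mathcal J_{\mathsf j}$ | all |
| Listener $\mathcal J$, for each $\mathcal J\subseteq\mathcal V$ | $1$ | $\mathcal J$ | all except bundle $\mathcal J$ |

Listener $\mathcal J$ needs about $p(\mathcal J)$ units of the broadcast for itself. It can therefore tolerate only about $\rho(\mathcal J)$ units of interference from the groups.

**Lemma 1.** *For every $N$, the pair $(\mu N,R_0)$ is achievable without privacy.*

*Proof.* Let a unit have $\lambda$ bits, where $\lambda$ is even and tends to infinity. Split each file into a *core* of $\lambda$ six-bit letters and, for each $\mathcal J$, a padding part of $p(\mathcal J)$ units.

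Call a core *balanced* if each letter has frequency within $\lambda^{-1/3}$ of $1/64$. Add to all cores a common mask with pairwise independent uniform letters, generated from a seed of $O(\log\lambda)$ bits. By Chebyshev's inequality, some masked core is unbalanced with probability at most $64N\lambda^{-1/3}<1$. The server can thus choose a seed that balances all of them. Below, cores are understood to be masked.

*Placement Phase:* Each padding bundle stores the corresponding part of every file. Regard each core letter as a value of $\mathsf w$. For $\mathsf v\in\mathcal V$, bundle $\mathsf v$ stores the value of $\mathsf v$ at every letter of every core.

*Delivery Phase:* Let $\Omega$ consist of:

- the $\mathsf y$-strings of the files requested by group $\mathsf y$;
- the cores requested by group $\mathsf w$;
- for each $t\in[m]$, the XOR over $\mathsf j\in\mathcal B$ of the $\mathsf j$-string requested by the $t$th user of group $\mathsf j$;
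- for each $\mathcal J$, padding part $\mathcal J$ of the file requested by listener $\mathcal J$.

Given the demand vector, each user can list the candidates for $\Omega$ that agree with its caches and with balanced cores. By counting conditional types, listener $\mathcal J$ has at most $2^{\lambda h(\mathsf y\mid\mathcal J)+o(\lambda)}$ candidates for each $\mathsf y$-string and at most $2^{\lambda h(\mathsf w\mid\mathcal J)+o(\lambda)}$ for each core. Its list therefore has size at most

$$2^{\lambda(\rho(\mathcal J)+p(\mathcal J))+o(\lambda)}=2^{10m^3\lambda+o(\lambda)}.$$

A group member knows all padding parts, so its list has size at most $2^{9m^3\lambda}$.

A uniformly random hash function with $(10m^3+\frac12)\lambda$ output bits separates the true $\Omega$ from all other candidates of all users with probability at least $1/2$. By a union bound, some fixed list of $NF+K\lceil\log N\rceil+1$ functions contains a successful one for every library and demand vector.

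The server sends the demand vector, the seed, the index of a successful function, the hash of $\Omega$, and the 64 cores requested by the listeners. For large $\lambda$, this takes at most $10m^3+385$ units.

*Decodability:* Every user identifies $\Omega$. Groups $\mathsf y$ and $\mathsf w$ read their missing data from it. A user of group $\mathsf j\in\mathcal B$ cancels three known strings from its XOR. Each listener obtains its missing padding part from $\Omega$ and receives its core directly. ∎

### C. The converse

Suppose that a 2-private scheme has $M\le(1+2\delta)\mu N$ and $R\le(1+2\delta)R_0$. We derive a contradiction.

Entropies are now measured in units. The constants hidden in $O(\cdot)$ are absolute; in particular, they do not depend on $m$. We take $N$ large enough, in terms of $m$, to absorb rounding errors. The choices of $\sigma$ and $\delta$ give three bounds:

- A transmission has at most $10m^3+386$ units.
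- The bundles together exceed their nominal sizes by at most $N/(4m^2)$ units.
- The personal caches together hold at most $N/(2m^2)$ units.

Let $Y,A,B,C,E,S$ be the contents of the six core bundles. Write $Z_{\mathcal J}$ for those indexed by $\mathcal J\subseteq\mathcal V$, and $\Pi$ for the contents of all padding bundles. Nothing is assumed about how these depend on the library.

Lemmas 2–4 use only decodability. They show that the placement must imitate Example 1. Privacy enters in Lemma 5.

**Lemma 2.** *The listeners' demands can be fixed so that, whatever the groups request,*

$$H(X_{\mathbf d}\mid Z_{\mathcal J},\Pi,\kappa_{\mathcal J})\le\rho(\mathcal J)+389\qquad\text{for all }\mathcal J\subseteq\mathcal V.\tag{6}$$

*Here $\kappa_{\mathcal J}$ consists of the personal cache and the requested file of listener $\mathcal J$.*

*Proof.* The caches $Z$ of this listener hold at most $(f+3-p(\mathcal J))N$ units. Hence $H(\mathbf W\mid Z)\ge(p(\mathcal J)-3)N$, and some file satisfies $H(W_n\mid Z)\ge p(\mathcal J)-3$. Let the listener request it. Decodability gives

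$$10m^3+386\ge H(X_{\mathbf d}\mid Z)=H(W_n\mid Z)+H(X_{\mathbf d}\mid Z,W_n).$$

Since $(Z,W_n)$ is a function of $(Z_{\mathcal J},\Pi,\kappa_{\mathcal J})$, the bound follows. ∎

The listeners keep these demands from now on. Let $\kappa$ consist of all personal caches and the files requested by the listeners. For large $N$, we have $H(\kappa)\le N/m^2$.

*Approximate notation.* Put

$$\bar H(V\mid V')=\tfrac1NH(V\mid V',\Pi),$$

and define $\bar I$ accordingly. Write $x\lesssim y$ for $x\le y+O(1/m)$, and $x\approx y$ if this holds in both directions. Write $V\preceq V'$ for $\bar H(V\mid V')\approx0$. We use two elementary rules, each a bounded number of times.

- If $V\preceq V'$, then adjoining $V$ to $V'$ changes a normalized entropy or mutual information by $O(1/m)$.
- Conditioning on a variable of entropy $O(N/m)$, such as $\kappa$ or any $K$ files, changes it by $O(1/m)$.

Divide $[N]$ into three sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ whose sizes differ by at most one. Write $\mathbf W_i=W_{\mathcal I_i}$, and write $\mathbf W_{-i}$ for the other two thirds of the library.

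*Sweeps.* Fix a reference demand vector $\mathbf d^*$; it is arbitrary except in Lemma 4. For a group $\mathsf g$ of $u$ users and a set $\mathcal I\subseteq[N]$, partition $\mathcal I$ into $\lceil|\mathcal I|/u\rceil$ blocks of at most $u$ files. Let $X[\mathsf g,\mathcal I]$ be the list of transmissions in which the group requests these blocks in turn, while all other users follow $\mathbf d^*$. The same $(\mathbf W,\Theta)$ is used for the whole list. Decodability and (6) give

$$W_{\mathcal I}\preceq\big(X[\mathsf g,\mathcal I],\ \text{core bundles read by }\mathsf g\big),\tag{7}$$

$$\bar H\big(X[\mathsf g,\mathcal I]\mid Z_{\mathcal J}\big)\lesssim\frac{|\mathcal I|}{N}\cdot\frac{\rho(\mathcal J)}u.\tag{8}$$

**Lemma 3.** *For every $\mathcal J\subseteq\mathcal B$ and $i\in[3]$:*

*(a) $\bar H(Z_{\mathcal J}\mid Y)\approx|\mathcal J|$ and $\bar H(\mathbf W\mid Y)\gtrsim4$.*

*(b) $\bar H(Z_{\mathcal J}\mid Y,S)\approx h(\mathcal J\mid\mathsf y,\mathsf s)$.*

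*(c) $\bar H(\mathbf W_i\mid Y,S,Z_{\mathcal J})\approx\bar H(\mathbf W_i\mid Y,S,Z_{\mathcal J},\mathbf W_{-i})\approx r(\mathcal J)/3$.*

*Proof.* The size of $\Pi$ gives $\bar H(\mathbf W)\gtrsim6$. Apply (7) and (8) to group $\mathsf w$. For every $\mathcal J'\subseteq\mathcal V$ containing $\mathsf y$, we get

$$\bar H(\mathbf W_i\mid Z_{\mathcal J'})\lesssim h(\mathsf w\mid\mathcal J')/3.\tag{9}$$

In particular, $\mathbf W\preceq(Y,A,B,C,E)$, so $\bar H(Y,A,B,C,E)\gtrsim6$. These five bundles have total weight 6. Every subfamily therefore has normalized entropy approximately equal to its weight, which proves (a).

Now let $V=X[\mathsf y,[N]]$. By (8),

$$\bar H(V\mid Z_{\mathcal J'})\lesssim h(\mathsf y\mid\mathcal J')\qquad\text{for all }\mathcal J'\subseteq\mathcal V.$$

In particular, $V\preceq Y$. By (7), $\mathbf W\preceq(V,A,B,C,E)$, so $\bar H(V)\gtrsim2\gtrsim\bar H(Y)$. Consequently $Y\preceq V$. For $\mathcal J\subseteq\mathcal B$, it follows that

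$$\bar H(Y,S,Z_{\mathcal J})\lesssim2+|\mathcal J|+h(\mathsf y\mid\mathsf s,\mathcal J)
=h(\mathsf y,\mathsf s,\mathcal J)=6-r(\mathcal J).\tag{10}$$

The first equality uses the independence of $\mathsf s,\mathsf a,\mathsf b,\mathsf c,\mathsf e$. Combining (9) and (10),

$$\begin{aligned}
6\lesssim\bar H(\mathbf W)&\le\bar H(Y,S,Z_{\mathcal J})+\bar H(\mathbf W\mid Y,S,Z_{\mathcal J})\\
&\le\bar H(Y,S,Z_{\mathcal J})+\sum_i\bar H(\mathbf W_i\mid Y,S,Z_{\mathcal J})\lesssim6.
\end{aligned}$$

All these inequalities are thus approximate equalities. Equality in (10), for $\mathcal J$ and for $\emptyset$, gives (b). Given $(Y,S,Z_{\mathcal J})$, each third has normalized entropy approximately $r(\mathcal J)/3$, and their joint entropy is approximately $r(\mathcal J)$. This gives (c). ∎

A general placement need not separate into parts belonging to different files. The next lemma shows that $A$ and $B$ do separate approximately. The parts are built from transmissions.

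**Lemma 4.** *There are functions $A_i,B_i$ of $(\mathbf W,\Theta)$, for $i\in[3]$, such that, with $Y$ added to the conditioning,*

$$A_i\preceq A,\qquad A_i\preceq\mathbf W_i,\qquad A\preceq(A_1,A_2,A_3),$$

*and likewise for $B$.*

*Proof.* For $\mathsf j\in\mathcal B$, put $G_{\mathsf j}=(Z_{\mathcal J_{\mathsf j}},\Pi,\kappa)$. The bundles in $G_{\mathsf j}$ have total weight $f-1$. Hence

$$H(\mathbf W\mid G_{\mathsf j})\ge N(1-2/m^2).\tag{11}$$

For large $N$, this remains true after conditioning on any $m^2$ further files. Also, (6) gives $H(X_{\mathbf d}\mid G_{\mathsf j})\le m^2+m+389$.

By (11), subadditivity and averaging over a partition of $[N]$, some block $\mathcal F_{\mathsf w}$ of at most $m^2$ files satisfies

$$\sum_{\mathsf j\in\mathcal B}H(W_{\mathcal F_{\mathsf w}}\mid G_{\mathsf j})\ge4m^2-9.$$

Put $G'_{\mathsf j}=(G_{\mathsf j},W_{\mathcal F_{\mathsf w}})$ and

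$$u_{\mathsf j}=m^2+m+389-H(W_{\mathcal F_{\mathsf w}}\mid G_{\mathsf j}).$$

Then $\sum_{\mathsf j}u_{\mathsf j}\le4m+O(1)$. Whenever group $\mathsf w$ requests $\mathcal F_{\mathsf w}$, those files are functions of $(X_{\mathbf d},G_{\mathsf j})$, so $H(X_{\mathbf d}\mid G'_{\mathsf j})\le u_{\mathsf j}$.

Averaging again, choose blocks $\mathcal F_{\mathsf j}$ of at most $m$ files with $H(W_{\mathcal F_{\mathsf j}}\mid G'_{\mathsf j})\ge m-1$. In $\mathbf d^*$, let group $\mathsf w$ request $\mathcal F_{\mathsf w}$ and let each group $\mathsf j\in\mathcal B$ request $\mathcal F_{\mathsf j}$. Decodability gives $u_{\mathsf j}\ge m-1$. Hence $u_{\mathsf j}=m+O(1)$ for every $\mathsf j$.

If $\mathbf d$ differs from $\mathbf d^*$ only in group $\mathsf a$, we obtain

$$H(X_{\mathbf d}\mid G'_{\mathsf a})\le m+O(1),\qquad
H(X_{\mathbf d}\mid G'_{\mathsf j},W_{\mathcal F_{\mathsf j}})=O(1)\quad(\mathsf j\ne\mathsf a).$$

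Define $A_i=X[\mathsf a,\mathcal I_i]$, and define $B_i,C_i,E_i$ in the same way. For the rest of this proof, add $Y$ to all conditioning. Summing the last bounds over the sweep and using (7), we get

$$\bar H(A_i\mid B,C,E)\lesssim\tfrac13,\qquad
A_i\preceq Z_{\mathcal B\setminus\{\mathsf j\}}\ \ (\mathsf j\ne\mathsf a),\qquad
\mathbf W_i\preceq(A_i,B,C,E).\tag{12}$$

The symmetric statements hold for $B_i,C_i,E_i$.

We need one observation. Temporarily write $Z=(Z_1,\dots,Z_4)=(A,B,C,E)$, and let $Z_{-t}$ omit the $t$th entry. By Lemma 3(a), $\bar I(Z_t;Z_{-t})\approx0$. Suppose that $Q_t\preceq Z_t$ and $V\preceq(Q_t,Z_{-t})$ for each $t$. Then $V\preceq Q:=(Q_1,\dots,Q_4)$. Indeed, $V\preceq Z$, and so

$$\begin{aligned}
\bar H(V\mid Q)&\approx\sum_t\bar I(V;Z_t\mid Q,Z_1,\dots,Z_{t-1})\\
&\le\sum_t\bar I(V,Q,Z_{-t};Z_t\mid Q_t)\\
&\approx\sum_t\bar I(Z_{-t};Z_t\mid Q_t)
\le\sum_t\bar I(Z_{-t};Z_t,Q_t)\approx0.
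\end{aligned}$$

Apply this with $V=A_i$, $Q_1=A$ and the other $Q_t$ constant. By (12), it gives $A_i\preceq A$. Symmetrically, $B_i\preceq B$, $C_i\preceq C$ and $E_i\preceq E$. A second application, with $V=\mathbf W_i$, gives

$$\mathbf W_i\preceq(A_i,B_i,C_i,E_i).$$

Since $A_i\preceq A$ and $\bar I(A;B,C,E)\approx0$, the first bound in (12) gives $\bar H(A_i)\lesssim1/3$. By symmetry,

$$\bar H(\mathbf W_i)\lesssim\bar H(A_i,B_i,C_i,E_i)\lesssim\tfrac43.$$

By Lemma 3(a), $\sum_i\bar H(\mathbf W_i)\gtrsim4$, so both inequalities are approximate equalities. Therefore $(A_i,B_i,C_i,E_i)\preceq\mathbf W_i$.

Finally, $\mathbf W\preceq(A_1,A_2,A_3,B,C,E)$ gives $\bar H(A_1,A_2,A_3)\gtrsim1\gtrsim\bar H(A)$. Together with $A_i\preceq A$, this yields $A\preceq(A_1,A_2,A_3)$. The same argument applies to $B$. ∎

**From now on, both $Y$ and $S$ are added to the conditioning in $\bar H$, $\bar I$ and $\preceq$.** The relations of Lemma 4 remain valid. Lemma 3(c) gives

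$$\bar I(\mathbf W_i;\mathbf W_{-i})\approx0.\tag{13}$$

Lemma 3(b) and (4) give

$$\bar I(A;B\mid C)\approx\bar I(A;B\mid E)\approx\bar I(C;E)\approx0.\tag{14}$$

A non-private transmission may depend on only a few files. A private transmission must be compatible with requests from any third of the library. The next lemma turns this into an entropy bound. Put $\gamma=m^{-1/2}$.

**Lemma 5.** *There is a random variable $\mathbf X$, jointly distributed with $(\mathbf W,\Theta)$, such that*

$$\bar H(\mathbf X\mid A)\lesssim\gamma\alpha,\qquad\bar H(\mathbf X\mid B)\lesssim\gamma\alpha,\tag{15}$$

*and, for all $\mathcal J\subseteq\{\mathsf a,\mathsf b\}$ and $i\in[3]$,*

$$\bar H(\mathbf X\mid Z_{\mathcal J},\mathbf W_{-i})\gtrsim\gamma\,r(\mathcal J).\tag{16}$$

*Proof.* Let the listeners $\{\mathsf y,\mathsf s,\mathsf a\}$ and $\{\mathsf y,\mathsf s,\mathsf b\}$ collude. Let $\Xi$ consist of $\mathbf W$ and all their caches. They miss different padding bundles, so $\Xi$ determines $\Pi$. It also determines $Y,S,A,B$ and their two variables $\kappa_{\mathcal J}$.

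By (2), the conditional law of $X_{\mathbf d}$ given $\Xi$ does not depend on the demands of the groups. Draw $v=\lceil\gamma N/m^2\rceil$ samples $X^1,\dots,X^v$ from this law, independently of each other and of $\Theta$ given $\Xi$. Put $\mathbf X=(X^1,\dots,X^v)$. For every $t$ and every choice of group demands,

$$(\Xi,X^{<t},X^t)\ \text{ has the same law as }\ (\Xi,X^{<t},X_{\mathbf d}).\tag{17}$$

For each of the two colluding listeners, (6) therefore holds with $X^t$ in place of $X_{\mathbf d}$. Its right-hand side is $m^2\alpha+O(m)$. Summing over $t$ and removing $\kappa_{\mathcal J}$ from the conditioning gives (15).

For (16), let $\Gamma=(\Pi,Y,S,Z_{\mathcal J},\mathbf W_{-i})$, which is a function of $\Xi$. The sweep $X[\mathsf w,\mathcal I_i]$ has $\nu=\lceil|\mathcal I_i|/m^2\rceil$ transmissions. Together with $(\Pi,\kappa)$, it determines $\mathbf W_i$. By (17) and subadditivity,

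$$\begin{aligned}
\nu H(X^t\mid\Gamma,X^{<t})
&\ge H\big(X[\mathsf w,\mathcal I_i]\mid\Gamma,X^{<t}\big)\\
&\ge H(\mathbf W_i\mid\Gamma,X^{<t})-H(\kappa)\\
&\ge H(\mathbf W_i\mid\Gamma)-H(\mathbf X\mid\Gamma)-H(\kappa).
\end{aligned}$$

Sum over $t$ and use Lemma 3(c). This gives

$$\frac1NH(\mathbf X\mid\Gamma)\gtrsim\frac v{\nu+v}\cdot\frac{r(\mathcal J)}3
\approx\frac{\gamma\,r(\mathcal J)}{1+3\gamma}\ge\gamma\,r(\mathcal J)-6\gamma^2.$$

Since $\gamma^2=1/m$, this is (16). ∎

The last ingredient is the inequality of [12]. We include its short proof.

**Lemma 6 ([12]).** *Any five finitely valued random variables satisfy*

$$I(V;A,B)\le I(A;B\mid C)+I(A;B\mid E)+I(C;E)+2I(V;A\mid B)+2I(V;B\mid A).$$

*The same holds when every term is conditioned on a further variable.*

*Proof.* No term involves $V$ together with $C$ or $E$. We may therefore assume that $V$ and $(C,E)$ are conditionally independent given $(A,B)$. Then

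$$I(V;A,B)=I(V;C)+I(V;A,B\mid C),$$

$$I(V;C)\le I(C;E)+I(V;C\mid E)\le I(C;E)+I(V;A,B\mid E).$$

For $Q\in\{C,E\}$, the chain rule gives

$$I(V;A,B\mid Q)\le I(A;B\mid Q)+I(V;A\mid B,Q)+I(V;B\mid A,Q).$$

Moreover, $I(V;A\mid B,Q)\le I(V;A,Q\mid B)=I(V;A\mid B)$, and the same holds with $A$ and $B$ exchanged. Combining these bounds proves the inequality. Averaging gives the conditional version. ∎

*Proof of Theorem 2.* Define

$$V=(\mathbf X,A_2,B_3).$$

We show that $V$ carries information about $\mathbf W_1$, and that nearly all of this information is contained both in $A_1$ and in $B_1$. Lemma 6 and (14) will show that this is impossible.

First, since $B_3\preceq\mathbf W_3$,

$$\bar I(V;\mathbf W_1\mid A_1)\lesssim
\bar I(A_2,\mathbf W_3;\mathbf W_1\mid A_1)+\bar I(\mathbf X;\mathbf W_1\mid A_1,A_2,\mathbf W_3).$$

The first term is at most $\bar I(A_2,\mathbf W_3;\mathbf W_1,A_1)\approx0$, by Lemma 4 and (13). For the second, note that

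$$A\preceq(A_1,A_2,\mathbf W_3),\qquad(A_1,A_2,\mathbf W_1,\mathbf W_3)\preceq(A,\mathbf W_{-2}).$$

Hence, by (15) and (16),

$$\bar I(\mathbf X;\mathbf W_1\mid A_1,A_2,\mathbf W_3)\lesssim\bar H(\mathbf X\mid A)-\bar H(\mathbf X\mid A,\mathbf W_{-2})\lesssim0.$$

The same argument applies after exchanging $A$ with $B$ and the second third with the last. Thus

$$\bar I(V;\mathbf W_1\mid A_1)\approx0,\qquad\bar I(V;\mathbf W_1\mid B_1)\approx0.\tag{18}$$

Next, put $G=(\mathbf W_1,A_2,B_3)$. Then

$$\begin{aligned}
\bar I(V;\mathbf W_1)&\ge\bar I(\mathbf X;\mathbf W_1\mid A_2,B_3)\\
&=\bar H(\mathbf X\mid A_2,B_3)-\bar H(\mathbf X\mid G,B_2)-\bar I(\mathbf X;B_2\mid G).
\end{aligned}\tag{19}$$

Since $(A_2,B_3)\preceq\mathbf W_{-1}$, the first entropy is $\gtrsim2\gamma$ by (16). Since $B\preceq(G,B_2)$, the second is $\lesssim\gamma\alpha$ by (15). For the last term,

$$\bar I(\mathbf X;B_2\mid G)\le\bar I(\mathbf W_3;B_2\mid G)+\bar I(\mathbf X;B_2\mid G,\mathbf W_3).$$

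By Lemma 4 and (13),

$$\bar I(\mathbf W_3;B_2\mid G)\le\bar I(\mathbf W_3,B_3;\mathbf W_1,A_2,B_2)\approx0.$$

Also, $A\preceq(G,\mathbf W_3)$ and $(G,\mathbf W_3,B_2)\preceq(A,B,\mathbf W_{-2})$. Therefore

$$\bar I(\mathbf X;B_2\mid G,\mathbf W_3)\lesssim
\bar H(\mathbf X\mid A)-\bar H(\mathbf X\mid A,B,\mathbf W_{-2})\lesssim\gamma\big(\alpha-\tfrac12\big).$$

Substituting in (19) and using (5), we get $\bar I(V;\mathbf W_1)\gtrsim\gamma\iota$. With (18), this gives

$$\bar I(V;A_1)\ge\bar I(V;\mathbf W_1)-\bar I(V;\mathbf W_1\mid A_1)\gtrsim\gamma\iota.\tag{20}$$

Now apply Lemma 6 to $(V,A_1,B_1,C,E)$, conditioned on $(\Pi,Y,S)$. The first three terms on its right-hand side are approximately zero by (14), because $A_1\preceq A$ and $B_1\preceq B$. The last two are approximately zero by (18), because $A_1,B_1\preceq\mathbf W_1$. Hence $\bar I(V;A_1)\lesssim0$. Comparing with (20),

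$$\frac{\iota}{\sqrt m}\le\frac{c_0}m$$

for an absolute constant $c_0$. Fix $m\ge3$ with $m>(c_0/\iota)^2$. This is a contradiction for all sufficiently large $N$.

No 2-private scheme therefore has both $M\le(1+2\delta)\mu N$ and $R\le(1+2\delta)R_0$. By Definition 1, this gives the lower bound in Theorem 2. Lemma 1 gives the upper bound. ∎

**Remark 2.** The proof uses privacy against just one pair of users. The lower bound consequently holds for every $T\ge2$, including the full-collusion condition of [5]. It also uses the conditioning on $\mathbf W$ in (2), since $\Xi$ must determine $\mathbf W_{-i}$ in Lemma 5.

**Corollary 1.** *In the network of Theorem 2 and for all large $N$, every non-private scheme with linear placement and $M\le(1+\delta/2)\mu N$ has rate at least $(1+\delta)R_0$, whatever its field and its delivery.*

*Proof.* Since $\tau_2\le1$, Theorem 1 lifts such a scheme to a 2-private one of the same rate. Its memory is at most $NM/(N-K+1)+1$, which is at most $(1+\delta)\mu N$ for large $N$. Now apply Theorem 2. ∎

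## IV. Conclusion

For $N\ge K$, lifting with a bounded amount of extra memory extends to every linear placement, in every network of finite key load. It does not extend to all placements. In the network constructed here, privacy against two colluding users who know the library changes the trade-off to first order in $N$. The reason is that private transmissions expose common information between two cache contents, while the target memory-rate pair forces those contents to have almost none.

The separation is qualitative. The network is large and has unequal access degrees, and we have not optimized the very small constant $\delta$. We do not know whether a first-order gap occurs without collusion, in particular in the cyclic model of [7]. We also do not know whether the ratio of private to non-private rates can be unbounded, at memory linear in $N$, over networks of finite key load.

## References

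[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] J. Hachem, N. Karamchandani and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[3] K. Wan and G. Caire, "On coded caching with private demands," *IEEE Trans. Inf. Theory*, vol. 67, no. 1, 2021.

[4] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127.

[5] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[6] D. Liang, K. Wan, M. Cheng and G. Caire, "Multiaccess coded caching with private demands," arXiv:2105.06282.

[7] K. K. K. Namboodiri and B. S. Rajan, "Multi-access coded caching with demand privacy," arXiv:2107.00226.

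[8] M. Chinnapadamala and B. S. Rajan, "Security and privacy in cache-aided linear function retrieval for multi-access coded caching," arXiv:2301.07317.

[9] Y. Ma and D. Tuninetti, "Demand privacy in hotplug caching systems," arXiv:2305.06518.

[10] "Demand-private coded caching in the large-cache regime," arXiv:2612.34606.

[11] T. Chan and A. Grant, "Dualities between entropy functions and network codes," arXiv:0708.4328.

[12] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, no. 2, 2002.

[13] A. Khalesi, M. Mirmohseni and M. A. Maddah-Ali, "The capacity region of distributed multi-user secret sharing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[14] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combin. Probab. Comput.*, vol. 4, no. 3, 1995.
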